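\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{statementA}{Statement A}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\numberwithin{equation}{section}

\title[A short proof of nonuniform stabilizability]{A short proof of feedback stabilizability in a nonuniform framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huerta, Monz\'on and Robledo used a Riccati equation to stabilize, in the nonuniform exponential sense, nonuniformly completely controllable linear systems whose plant has nonuniform bounded growth. Their argument tacitly assumes that one controllability horizon serves for all initial times. Under this same assumption we give a short and self--contained proof, which consists in differentiating the controllability gramian once and multiplying the input matrix by a decaying exponential. It needs no growth condition on the plant, allows any rate of decay and gives the best possible nonuniformity exponent. Their estimate is also obtained for sublinear horizons, provided that the gramian bounds depend at most exponentially on the horizon. An example shows that their statement is false if the horizon is left unrestricted.
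\end{abstract}

\maketitle

\section{Introduction}

A basic question of linear control theory is whether a controllable system can be stabilized by feedback, and with which estimate. We consider it for
\begin{equation}
\label{control}
\dot{x}(t)=A(t)x(t)+B(t)u(t),\qquad t\geq 0,
\end{equation}
where the real matrices $A(t)$ and $B(t)$, of orders $n\times n$ and $n\times p$, are measurable and locally bounded functions of $t$. The equation $\dot{x}=A(t)x$ is the \textit{plant} of \eqref{control}. A \textit{feedback gain} is a measurable and locally bounded $p\times n$ matrix function $F$, and the input $u=-F(t)x$ produces the closed loop system
\begin{equation}
\label{closed}
\dot{x}=[A(t)-B(t)F(t)]x.
\end{equation}

With constant coefficients, controllability allows any rate of decay to be imposed on \eqref{closed}. With variable coefficients, the answer depends on how controllability is quantified. Ikeda, Maeda and Kodama \cite{Ikeda} treated the two notions due to Kalman \cite{Kalman}. Uniform complete controllability yields uniform exponential decay, whereas complete controllability yields decay up to a factor depending on the initial time.

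Huerta, Monz\'on and Robledo \cite{HMR} introduced \textit{nonuniform complete controllability}, in which the bounds for the controllability gramian may deteriorate exponentially with the initial time. Their main theorem \cite[Th.~2]{HMR} provides a gain for which the transition matrix of \eqref{closed} satisfies
\begin{equation}
\label{NUES}
\|\Phi_{A-BF}(t,t_{0})\|\leq Me^{\varepsilon t_{0}}e^{-\lambda(t-t_{0})}\quad\textnormal{for all $t\geq t_{0}\geq 0$}.
\end{equation}
When $M\geq 1$ and $0\leq\varepsilon<\lambda$, this property is called \textit{$e^{\varepsilon t_{0}}$--nonuniform exponential stability}. That theorem is the subject of the present article.

\subsection{Novelty of this work}
The main contribution is a proof in two short steps which relies on no previous result from control theory. The first step bounds a closed loop transition matrix by the gramian at two instants. The second applies this bound with $e^{-\ell t}B(t)$ in place of $B(t)$. There is no Riccati equation to solve and no stability criterion to verify. The gain itself is classical in the uniform framework, and its origins are recalled in Subsection \ref{known}.

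One hypothesis has to be made explicit. The definition in \cite{HMR} lets the controllability horizon $\sigma_{0}(t)$ depend arbitrarily on the initial time, but the proof given there needs it to be bounded. \textit{With no restriction on $\sigma_{0}$ the statement is false}, as we show in Subsection \ref{counter}. Corollary \ref{cor} proves it, with the same exponents, for every bounded horizon, that is, in every case covered by the original proof. It also proves it for sublinear horizons, if the gramian bounds depend at most exponentially on the horizon.

For bounded horizons the short proof gives more than the original one. The growth condition on the plant is dropped, every $\lambda>0$ is allowed in \eqref{NUES}, and $\varepsilon$ is lowered to a value that cannot be improved in general.

\subsection{Notations and basic settings}
We write $\|\cdot\|$ for the matrix norm induced by the euclidean norm. For symmetric matrices, $P\leq R$ means that $R-P$ is positive semidefinite, and $P>0$ that $P$ is positive definite. The transition matrix of $\dot{x}=V(t)x$ is $\Phi_{V}(t,s)$, so that $\partial_{s}\Phi_{V}(t,s)=-\Phi_{V}(t,s)V(s)$. Derivatives of locally Lipschitz functions are understood almost everywhere. We will use that
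\begin{equation}
\label{elem}
P>0\quad\textnormal{and}\quad XPX^{T}\leq R\quad\Longrightarrow\quad \|X\|^{2}\leq\|R\|\,\|P^{-1}\|,
\end{equation}
which follows from $\|P^{-1}\|^{-1}XX^{T}\leq XPX^{T}\leq\|R\|I$. Results of \cite{HMR} are numbered as in its arXiv version.

\subsection{Structure of the article}
Section 2 recalls the definitions, the statement of \cite{HMR} and the earlier methods. Section 3 contains the stabilization theorem and its complete proof. Section 4 marks the limits of the result with two scalar examples, and Section 5 gathers some final comments. Appendix \ref{app}, which is not needed elsewhere, derives the other theorem of \cite{HMR} from \eqref{elem}, again for bounded horizons.

\section{Controllability and feedback stabilizability: basic notions and earlier results}

\subsection{Controllability}
The two controllability gramians of \eqref{control} are
\begin{equation}
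\label{gramians}
\begin{aligned}
W(t,r)&=\int_{t}^{r}\Phi_{A}(t,s)B(s)B^{T}(s)\Phi_{A}^{T}(t,s)\,ds,\\
K(t,r)&=\Phi_{A}(r,t)W(t,r)\Phi_{A}^{T}(r,t).
\end{aligned}
\end{equation}
The system is \textit{completely controllable} (CC) when each $t\geq 0$ admits some $r>t$ with $W(t,r)>0$.

\begin{definition}[{\cite[Def.~9]{HMR}}]
\label{defNUCC}
The system \eqref{control} is \textbf{nonuniformly completely controllable} (NUCC) if there are constants $\mu_{0},\mu_{1},\tilde{\mu}_{0},\tilde{\mu}_{1}\geq 0$ and positive functions $\alpha_{0},\alpha_{1},\beta_{0},\beta_{1},\sigma_{0}$ on $[0,+\infty)$ such that, whenever $t\geq 0$ and $\sigma\geq\sigma_{0}(t)$,
\begin{align}
\label{W}
e^{-2\mu_{0}t}\alpha_{0}(\sigma)I&\leq W(t,t+\sigma)\leq e^{2\mu_{1}t}\alpha_{1}(\sigma)I,\\
\label{K}
e^{-2\tilde{\mu}_{0}t}\beta_{0}(\sigma)I&\leq K(t,t+\sigma)\leq e^{2\tilde{\mu}_{1}t}\beta_{1}(\sigma)I.
\end{align}
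\end{definition}

We call $\sigma_{0}$ the \textit{horizon}. Kalman's uniform complete controllability corresponds to a constant horizon and four vanishing exponents.

\subsection{Feedback stabilizability}
\label{known}
The assertion of \cite[Th.~2]{HMR} is the following.

\begin{statementA}
Let \eqref{control} be NUCC and suppose that:
\begin{itemize}
\item[\textbf{(H1)}] The plant has nonuniform bounded growth, that is, there are $K_{0},a,\eta>0$ with $\|\Phi_{A}(t,s)\|\leq K_{0}e^{\eta s}e^{a|t-s|}$ for all $t,s\geq 0$.
\item[\textbf{(H2)}] The exponents $\mu_{0}$ and $\mu_{1}$ in \eqref{W} are positive.
\end{itemize}
Put
\begin{equation}
\label{theta}
\theta_{1}=\mu_{1}+4\eta,\qquad\theta_{2}=\eta+2(\mu_{0}+\mu_{1}).
\end{equation}
Let $\mathcal{L}>2(\theta_{2}+2\theta_{1})$ and let $S_{\mathcal{L}}$ be a solution of
\begin{equation}
\label{Riccati}
\dot{S}+(A+\mathcal{L}I)^{T}S+S(A+\mathcal{L}I)-SBB^{T}S=-I.
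\end{equation}
Then there are $M\geq 1$ and a feedback gain $F$ for which \eqref{NUES} holds with $\varepsilon=\theta_{1}+\theta_{2}$ and $\lambda=\mathcal{L}-\theta_{1}$.
\end{statementA}

The proof in \cite{HMR} takes $F=\frac{1}{2}B^{T}S_{\mathcal{L}}$ and has five ingredients:
\begin{itemize}
\item[a)] the invariance of NUCC under the shifts $A\mapsto A+\ell I$;
\item[b)] Kalman's existence theorem \cite[Prop.~6.6]{Kalman}, by which \eqref{Riccati} has a positive semidefinite solution on $[0,+\infty)$ when the shifted system is CC;
\item[c)] the two--sided bounds for this solution from \cite[Lemma~3]{Ikeda};
\item[d)] estimates for $\int_{t}^{t+\sigma}\Phi_{A}^{T}(s,t)\Phi_{A}(s,t)\,ds$, deduced from \textbf{(H1)};
\item[e)] a Lyapunov criterion for nonuniform exponential stability.
\end{itemize}
The later works \cite{HM1,HM2} keep the same definition and study observability, detectability and converse implications. We know of no other proof of the nonuniform theorem.

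\begin{remark}
\label{horizon}
In Step 2 of the proof in \cite{HMR}, the gramians are evaluated on $[t,t+\sigma]$, and the numbers $\alpha_{0}(\sigma)$, $\alpha_{1}(\sigma)$ and $e^{\mathcal{L}\sigma}$ are absorbed into constants independent of $t$. This requires a single $\sigma$ with $\sigma\geq\sigma_{0}(t)$ for all $t$. The theorem established there is therefore Statement A for bounded horizons.
\end{remark}

In the uniform framework there is a second tradition, where the gain is built from the inverse of a gramian. It goes back to Lukes \cite{Lukes} and Kleinman \cite{Kleinman} for constant coefficients, and Slemrod \cite{Slemrod} used an exponential weight to prescribe the rate of decay. Versions for variable coefficients are due to Kwon and Pearson \cite{KP} and to Cheng \cite{Cheng}. We refer to \cite[Ch.~14]{Rugh} for a textbook account, to \cite{Zhou} for variable weights and to \cite{Jackson} for variable windows on time scales.

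These works are the closest to ours. Up to normalization, the gain \eqref{gain} below is Cheng's, and the differential inequality \eqref{diff} is the computation on which that tradition rests. The usual argument goes on to differentiate the inverse of the weighted gramian, and applies to a shifted system a Lyapunov theorem that requires uniform bounds. We omit these steps. The inequality \eqref{diff} is integrated as it stands, which requires no bounds at all, and the decay is then read from the size of the gramian.

\section{Feedback stabilization for nonuniformly completely controllable systems}

\subsection{Main result and consequences}
Only the gramian $W$ is needed, on one interval $[t,t+h(t)]$ for each initial time. A reader interested only in bounded horizons may take $h$ constant throughout.

\begin{theorem}
\label{main}
Let $h\colon[0,+\infty)\to(0,+\infty)$ be nondecreasing and locally Lipschitz. Suppose that there are $c_{0},c_{1}>0$ and $\mu_{0},\mu_{1}\geq 0$ such that
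\begin{equation}
\label{hyp}
c_{0}e^{-2\mu_{0}t}I\leq W(t,t+h(t))\leq c_{1}e^{2\mu_{1}t}I\quad\textnormal{for all $t\geq 0$}.
\end{equation}
Given any $\lambda>0$, put $\ell=\lambda+\mu_{1}$ and
\begin{equation}
\label{gain}
F(t)=\frac{1}{2}B^{T}(t)\left[\int_{t}^{t+h(t)}e^{-2\ell(s-t)}\Phi_{A}(t,s)B(s)B^{T}(s)\Phi_{A}^{T}(t,s)\,ds\right]^{-1}.
\end{equation}
Then $F$ is a feedback gain and, for all $t\geq t_{0}\geq 0$,
\begin{equation}
\label{estimate}
\|\Phi_{A-BF}(t,t_{0})\|\leq\sqrt{c_{1}/c_{0}}\;e^{\ell h(t_{0})}\,e^{(\mu_{0}+\mu_{1})t_{0}}\,e^{-\lambda(t-t_{0})}.
\end{equation}
\end{theorem}

Let us point out three features of this result.

\medskip
\noindent 1.- For constant $h$, the estimate \eqref{estimate} is \eqref{NUES} with $\varepsilon=\mu_{0}+\mu_{1}$ and $M=\sqrt{c_{1}/c_{0}}\,e^{\ell h}$. Taking $t=0$ in \eqref{hyp} shows that $M\geq 1$. By comparison, Statement A has $\varepsilon=2\mu_{0}+3\mu_{1}+5\eta$.

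\medskip
\noindent 2.- Neither \textbf{(H1)} nor \eqref{K} is assumed, and $\lambda$ is arbitrary. For bounded horizons, this addresses questions a) and b) of \cite[Sec.~5]{HMR}. The only remaining threshold, $\lambda>\mu_{0}+\mu_{1}$, comes from the convention $\varepsilon<\lambda$ in the definition of stability.

\medskip
\noindent 3.- Like the Riccati gain, \eqref{gain} is $B^{T}$ times a continuous matrix, so it is continuous or piecewise continuous whenever $B$ is. Its value at $t$ depends only on the coefficients over $[t,t+h(t)]$.

\medskip
The theorem of \cite{HMR} is contained in case i) of the next result.

\begin{corollary}
\label{cor}
Let \eqref{control} be NUCC and assume one of the following:
\begin{itemize}
\item[i)] The horizon $\sigma_{0}$ is bounded.
\item[ii)] The horizon is locally bounded, $\sigma_{0}(t)/t\to 0$ as $t\to+\infty$, and there are $C,c>0$ such that $\alpha_{0}(\sigma)\geq C^{-1}e^{-2c\sigma}$ and $\alpha_{1}(\sigma)\leq Ce^{2c\sigma}$ for all $\sigma\geq 1$.
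\end{itemize}
Define $\theta_{1},\theta_{2}$ by \eqref{theta} with any $\eta>0$. Then for every $\mathcal{L}>\theta_{1}$ there are $M\geq 1$ and a feedback gain $F$ such that
\[
\|\Phi_{A-BF}(t,t_{0})\|\leq Me^{(\theta_{1}+\theta_{2})t_{0}}e^{-(\mathcal{L}-\theta_{1})(t-t_{0})}\quad\textnormal{for all $t\geq t_{0}\geq 0$}.
\]
In particular, Statement A holds under either i) or ii).
\end{corollary}

\begin{proof}
Put $\lambda=\mathcal{L}-\theta_{1}$ and note that $\mu_{0}+\mu_{1}<\theta_{1}+\theta_{2}$. In case i), apply Theorem \ref{main} with the constant $h=\sup\sigma_{0}$ and $c_{i}=\alpha_{i}(h)$.

In case ii), each $\delta>0$ admits $d\geq 1$ such that $\sigma_{0}(t)\leq h(t):=d+\delta t$ for all $t$. By \eqref{W}, the hypothesis \eqref{hyp} holds with $c_{1}=1/c_{0}=Ce^{2cd}$ and with $\mu_{i}+c\delta$ in place of $\mu_{i}$. Thus \eqref{estimate} gives \eqref{NUES} with
\[
\varepsilon=\mu_{0}+\mu_{1}+2c\delta+(\lambda+\mu_{1}+c\delta)\delta,
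\]
which is smaller than $\theta_{1}+\theta_{2}$ when $\delta$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\mbox{}

\medskip
\noindent\textit{Step 1: The gramian bounds the closed loop system.}

\begin{lemma}
\label{key}
Let $h$ be positive, nondecreasing and locally Lipschitz. Consider any system \eqref{control} such that $Q(t):=W(t,t+h(t))>0$ for all $t\geq 0$, and put $\hat{A}=A-\frac{1}{2}BB^{T}Q^{-1}$. Then $Q^{-1}$ is continuous and
\[
\|\Phi_{\hat{A}}(t,t_{0})\|^{2}\leq\|Q(t)\|\,\|Q^{-1}(t_{0})\|\quad\textnormal{for all $t\geq t_{0}\geq 0$}.
\]
\end{lemma}

\begin{proof}
By \eqref{gramians},
\[
Q(t)=\Phi_{A}(t,0)\,\big[W(0,t+h(t))-W(0,t)\big]\,\Phi_{A}^{T}(t,0).
\]
All the terms are locally Lipschitz in $t$, so $Q$ is too, and $Q^{-1}$ is continuous. The first term in the bracket is nondecreasing, and the second has derivative $\Phi_{A}(0,t)B(t)B^{T}(t)\Phi_{A}^{T}(0,t)$. Therefore
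\begin{equation}
\label{diff}
\dot{Q}\geq AQ+QA^{T}-BB^{T}=\hat{A}Q+Q\hat{A}^{T}.
\end{equation}
For fixed $t$, the function $s\mapsto\Phi_{\hat{A}}(t,s)Q(s)\Phi_{\hat{A}}^{T}(t,s)$ is then nondecreasing, because its derivative is $\Phi_{\hat{A}}(t,s)\,[\dot{Q}-\hat{A}Q-Q\hat{A}^{T}](s)\,\Phi_{\hat{A}}^{T}(t,s)\geq 0$. Comparing $s=t_{0}$ with $s=t$ gives
\[
\Phi_{\hat{A}}(t,t_{0})Q(t_{0})\Phi_{\hat{A}}^{T}(t,t_{0})\leq Q(t),
\]
and \eqref{elem} completes the proof.
\end{proof}

\noindent\textit{Step 2: Damping the input matrix.}
Let $Q_{\ell}(t)$ be the gramian on $[t,t+h(t)]$ of the system with matrices $A(t)$ and $B_{\ell}(t)=e^{-\ell t}B(t)$. Its integrand is that of $W(t,t+h(t))$ multiplied by $e^{-2\ell s}$, and this factor lies between $e^{-2\ell(t+h(t))}$ and $e^{-2\ell t}$. Since $\ell=\lambda+\mu_{1}$, the hypothesis \eqref{hyp} yields
\[
c_{0}e^{-2\ell h(t)}e^{-2(\lambda+\mu_{0}+\mu_{1})t}I\leq Q_{\ell}(t)\leq c_{1}e^{-2\lambda t}I.
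\]
Hence Lemma \ref{key} applies to this system. The matrix \eqref{gain} is $F=\frac{1}{2}e^{-2\ell t}B^{T}Q_{\ell}^{-1}$, so it is a feedback gain and $A-BF=A-\frac{1}{2}B_{\ell}B_{\ell}^{T}Q_{\ell}^{-1}$. We conclude that
\[
\|\Phi_{A-BF}(t,t_{0})\|^{2}\leq\|Q_{\ell}(t)\|\,\|Q_{\ell}^{-1}(t_{0})\|\leq\frac{c_{1}}{c_{0}}\,e^{2\ell h(t_{0})}e^{2(\lambda+\mu_{0}+\mu_{1})t_{0}}e^{-2\lambda t},
\]
which is \eqref{estimate}.\qed

\section{The horizon and the nonuniformity: two examples}

Both examples exploit the fact that no feedback acts on an interval where $B$ vanishes.

\subsection{An example of a NUCC system for which Statement A fails}
\label{counter}
Take positive integers $\tau_{1}<\tau_{2}<\cdots$ with $\tau_{k+1}/\tau_{k}\to\rho\in(1,+\infty]$. Let $b(t)=|\sin\pi t|$ on the intervals $[\tau_{k},\tau_{k}+1]$ and $b(t)=0$ elsewhere, and consider the scalar system
\[
\dot{x}=b(t)u.
\]
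Define $\sigma_{0}(t)=\tau_{k}+1-t$, where $k$ is the first index with $\tau_{k}\geq t$. For $\sigma\geq\sigma_{0}(t)$,
\[
\frac{1}{2}\leq W(t,t+\sigma)=K(t,t+\sigma)=\int_{t}^{t+\sigma}b^{2}(s)\,ds\leq 1+\sigma.
\]
The system is thus NUCC with any choice of the four exponents, and we may take $\mu_{0},\mu_{1}>0$. As $\Phi_{A}\equiv 1$, the property \textbf{(H1)} holds with $K_{0}=1$ and any $a,\eta>0$. The shifted system $\dot{x}=\mathcal{L}x+b(t)u$ is CC, so \eqref{Riccati} has a solution by Kalman's theorem recalled above. Every hypothesis of Statement A is satisfied.

However, $\Phi_{A-BF}(\tau_{k+1},\tau_{k}+1)=1$ for every gain $F$. If \eqref{NUES} holds with $\lambda>0$, then
\[
0\leq\ln M+\varepsilon(\tau_{k}+1)-\lambda(\tau_{k+1}-\tau_{k}-1).
\]
Dividing by $\tau_{k}$ and letting $k\to+\infty$, we obtain
\begin{equation}
\label{obstruction}
\lambda(\rho-1)\leq\varepsilon.
\end{equation}

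For $\tau_{k}=k!$ we have $\rho=+\infty$, so no gain achieves \eqref{NUES}, whatever $M$, $\varepsilon$ and $\lambda>0$ may be. For finite $\rho$, the inequality \eqref{obstruction} still contradicts Statement A for all large $\mathcal{L}$, although $\limsup_{t\to+\infty}\sigma_{0}(t)/t=\rho-1$ can be arbitrarily small. The sublinearity in Corollary \ref{cor}\,ii) therefore cannot be relaxed to linear growth with a small slope.

\begin{remark}
With an unrestricted horizon, Definition \ref{defNUCC} is in fact satisfied by every CC system. To see this, choose $r_{1}<r_{2}<\cdots$ with $r_{k}>k$ and $W(k,r_{k})>0$, and put $\sigma_{0}=r_{k}$ on $[k-1,k)$. Nothing is required for $\sigma<r_{1}$. For $\sigma\in[r_{k},r_{k+1})$, the inequalities \eqref{W}--\eqref{K} are required only when $t<k$. If $t\in[0,k]$, then $[t,t+\sigma]$ contains $[k,r_{k}]$, so both gramians are positive definite. They are continuous in $t$, and their extreme eigenvalues over $[0,k]$ provide $\alpha_{i}(\sigma)$ and $\beta_{i}(\sigma)$. A restriction on the horizon is thus also needed for NUCC to be stronger than CC, as intended in \cite{HMR}.
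\end{remark}

\subsection{An example where the exponent $\mu_{0}+\mu_{1}$ is optimal}
Given $\mu_{0},\mu_{1}>0$, put
\[
g(t)=t\,(\mu_{1}\sin^{2}\pi t-\mu_{0}\cos^{2}\pi t),\qquad b(t)=\max\{0,-\sin 2\pi t\},
\]
and consider $\dot{x}=\dot{g}(t)x+e^{g(t)}b(t)u$. Then $\Phi_{A}(t,s)=e^{g(t)-g(s)}$ and
\[
W(t,t+\sigma)=e^{2g(t)}\int_{t}^{t+\sigma}b^{2}(s)\,ds,\qquad K(t,t+\sigma)=e^{2g(t+\sigma)}\int_{t}^{t+\sigma}b^{2}(s)\,ds.
\]
The integral lies in $[1/4,\sigma]$ when $\sigma\geq 1$, and $-\mu_{0}t\leq g(t)\leq\mu_{1}t$. Hence the system is NUCC with $\sigma_{0}\equiv 1$, the given $\mu_{0},\mu_{1}$ and $\tilde{\mu}_{i}=\mu_{i}$. It also satisfies \textbf{(H1)}, since $g(t)-g(s)\leq(\mu_{0}+\mu_{1})s+\mu_{1}|t-s|$.

For each integer $k\geq 0$, the function $b$ vanishes on $[k,k+\frac{1}{2}]$. Every gain thus gives
\[
\Phi_{A-BF}(k+\tfrac{1}{2},k)=e^{\mu_{1}/2}e^{(\mu_{0}+\mu_{1})k},
\]
and \eqref{NUES} forces $\varepsilon\geq\mu_{0}+\mu_{1}$.

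\section{Conclusions and comments}

For bounded horizons, the stabilization theorem of \cite{HMR} follows from one differential inequality for the gramian (Lemma \ref{key}) and a rescaling of the input. The rescaled gramian is not uniformly bounded below, even for a controllable pair of constant matrices. This does no harm, because Lemma \ref{key} requires no uniformity, and it is the smallness of this gramian that produces the decay.

Two questions are not settled here.

\medskip
\noindent a) The conclusion of Statement A is the existence of a gain, and ours is not the Riccati gain $\frac{1}{2}B^{T}S_{\mathcal{L}}$. We do not know whether the latter always attains the exponent $\mu_{0}+\mu_{1}$ for bounded horizons.

\medskip
\noindent b) For unbounded horizons, Corollary \ref{cor}\,ii) is only a sufficient condition. It would be useful to characterize, in terms of gramians, the systems for which \eqref{NUES} can be achieved with a fixed $\varepsilon$ and every $\lambda>0$.

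\appendix

\section{The nonuniform Kalman condition}
\label{app}

The plant satisfies the \textit{nonuniform Kalman condition} if there are $\nu>0$ and a locally bounded function $\alpha\colon[0,+\infty)\to(0,+\infty)$ such that
\begin{equation}
\label{NKC}
\|\Phi_{A}(t,s)\|\leq e^{\nu s}\alpha(|t-s|)\quad\textnormal{for all $t,s\geq 0$}.
\end{equation}
The next result is \cite[Th.~1]{HMR} for bounded horizons.

\begin{proposition}
Let \eqref{W} and \eqref{K} be understood with a bounded horizon. If two of the conditions \eqref{W}, \eqref{K} and \eqref{NKC} hold, then all three hold.
\end{proposition}

\begin{proof}
Under \eqref{NKC}, the matrix $\Phi_{A}(t+\sigma,t)$ and its inverse have norm at most $e^{\nu t}e^{\nu\sigma}\alpha(\sigma)$. As in \cite{HMR}, the identity \eqref{gramians} then turns each of \eqref{W} and \eqref{K} into the other, with exponents increased by $\nu$.

Now let \eqref{W} and \eqref{K} hold for all $t\geq 0$ and $\sigma\geq h$, with $h>0$ constant. Given $t,s\geq 0$, put $m=\lceil|t-s|\rceil$ and $r=s+m+h$. Since $[r,r+h]\subset[t,t+2m+2h]$,
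\begin{align*}
\Phi_{A}(t,r)W(r,r+h)\Phi_{A}^{T}(t,r)&\leq W(t,t+2m+2h),\\
\Phi_{A}(r,s)W(s,r)\Phi_{A}^{T}(r,s)&=K(s,r).
\end{align*}
We apply \eqref{elem} to both lines and use $t\leq s+m$. With $\nu=1+2\mu_{0}+\mu_{1}+\tilde{\mu}_{1}$, this gives
\[
\|\Phi_{A}(t,s)\|\leq\|\Phi_{A}(t,r)\|\,\|\Phi_{A}(r,s)\|\leq C_{m}e^{\nu s},
\]
where $C_{m}$ depends on $t$ and $s$ only through the integer $m$. Hence \eqref{NKC} holds with $\alpha(u)=C_{\lceil u\rceil}$.
\end{proof}

\end{document}
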